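# Reliability of Pure-State Channels near Capacity with Sublinear Quantum Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the reliability function of a classical-quantum channel survives when the receiver stores only $o(n)$ qubits during $n$ channel uses. For every finite-alphabet pure-state channel with positive dispersion, the surviving fraction tends to zero as the rate approaches capacity. At distance $\Delta$ from capacity the reliability function is of order $\Delta^2$. With sublinear memory, the optimal exponent lies between constant multiples of $\Delta^3$ and $\Delta^2\log\log(1/\Delta)/\log(1/\Delta)$. The converse allows arbitrary codes, adaptive measurements and unlimited classical memory. For concatenated schemes whose inner codes have a small fixed relative distance, the order is exactly $\Delta^3$. The main tool is a bound showing that, on these channels, short exponential lists do not improve the order of the error exponent of a code that is reliable near capacity.

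---

The reliability function of a classical-quantum (CQ) channel is known above a critical rate. Dalai proved the converse [1]. Burnashev and Holevo proved achievability for pure states [2], and Li and Yang [3] and Renes [4] proved it in general. Cheng and Liu later found a one-shot version [5].

The construction of Li and Yang has two levels. A type class of length $m$ serves as an alphabet, and Renes' compression scheme [6] is applied to $k$ letters of that alphabet. The receiver measures all $km$ outputs jointly. Could the outer level be decoded classically, if the inner alphabet and measurement were chosen in the best way? More generally, can a receiver with sublinear quantum memory come close to the reliability function?

Such receivers achieve the capacity, and they lose no reliability when the outputs commute. Chung, Guha and Zheng [7] studied their rates using Forney's concatenation [8]. For a fixed block measurement, data processing [9] bounds the exponent near capacity through the sandwiched Rényi information. That quantity also governs the decoder of Beigi and Tomamichel [10], and the cost of universality found by Watanabe, Hayashi, Matsuura and Cheng [11]. However, the sandwiched and Petz informations agree to first order at $\alpha=1$ [12]. This bound therefore allows the relative loss to vanish near capacity.

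Here we show that for pure-state channels with positive dispersion, the relative loss instead tends to one. The proof goes through list decoding. The closest earlier result is by Dalai, Girardi and Lami [13], who compared sparse decompositions of a Gram matrix with the overlaps of the states to limit zero-error list codes. We need a bound of a different kind, valid at nonzero error and arbitrarily close to capacity.

*Receivers with limited memory*—Logarithms are natural. A pure-state channel $\mathcal N$ maps a letter $x$ of a finite alphabet $\mathcal X$ to $P_x=|\psi_x\rangle\langle\psi_x|$. The output space $B$ is the span of these vectors. For a string $x$, the symbols $\psi_x$ and $P_x$ denote tensor products. After merging letters with the same output, we fix $\gamma\in(0,1)$ such that $|\langle\psi_x|\psi_{x'}\rangle|\le\gamma$ for distinct letters.

The capacity is $C=\max_pH(\sum_xp_xP_x)$. The optimal average state $\sigma$ is unique and invertible, and
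$$-\langle\psi_x|\log\sigma|\psi_x\rangle\le C,\tag{1}$$
with equality on the support of every optimal $p$. We assume throughout that the dispersion
$$V=\operatorname{Tr}\sigma(\log\sigma)^2-C^2$$
is positive, which means that $\sigma$ is not maximally mixed. Any two distinct nonorthogonal states give an example. The known formula for the reliability function yields (see also [14])
$$E(\mathcal N,C-\Delta)=(1+o(1))\frac{\Delta^2}{2V},\qquad\Delta\to0.\tag{2}$$

A receiver with $q$ qubits keeps a $q$-qubit register $S$ and an unlimited classical record. When an output arrives, it applies an instrument from $BS$ to $S$ with finitely many outcomes. The instrument may depend on the code and on all earlier outcomes. The last outcome includes the decision. Let $P_e$ be the average error probability. Define
$$E_{\rm sub}(\mathcal N,r)=\sup\,\limsup_{n\to\infty}\frac{-1}{n}\log P_e,$$
where the supremum is over sequences of codes with at least $e^{nr}$ messages and receivers with $q=o(n)$.

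We also consider concatenated schemes with $n=km$ and $k,m\to\infty$. Each of the $k$ consecutive segments of a codeword belongs to an inner code with minimum Hamming distance at least $\theta m$. The receiver is unrestricted within a segment, but carries only its classical record and $o(m)$ qubits to the next one. Denote the optimal exponent by $E_\theta(\mathcal N,r)$. Then $E_\theta\le E_{\rm sub}\le E$.

*Main results*—Constants depend only on the channel unless stated otherwise.

**Theorem 1.** *Let $\mathcal N$ be a pure-state channel with $V>0$. There is a constant $K$ such that, as $\Delta\to0$,*
$$(1-o(1))\frac{2\Delta^3}{27CV}\le E_{\rm sub}(\mathcal N,C-\Delta)\le K\Delta^2\,\frac{\log\log(1/\Delta)}{\log(1/\Delta)}.\tag{3}$$
*In particular, $E_{\rm sub}(\mathcal N,r)/E(\mathcal N,r)\to0$ as $r\nearrow C$.*

For any fixed $c>0$, a receiver with $cn$ qubits can decode a bounded number of independent blocks, and so retains a constant fraction of $E$. Linear memory is thus necessary and sufficient for the quadratic order in Eq. (2).

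**Theorem 2.** *For the same channels there are $K,\theta_0>0$ such that, for each fixed $0<\theta\le\theta_0$ and as $\Delta\to0$,*
$$(1-o(1))\frac{2\Delta^3}{27CV}\le E_\theta(\mathcal N,C-\Delta)\le\frac K\theta\,\Delta^3.\tag{4}$$

The lower bounds are Forney's exponent, and the new content is in the converses. These also limit how much Rényi information a measurement can extract. Let
$$A_\alpha(\mathcal N)=\sup_{m,\Lambda}\frac1m I_\alpha(\Lambda\circ\mathcal N^{\otimes m}),$$
where $\Lambda$ is a measurement on $B^m$ and $I_\alpha$ is the channel Rényi information, optimized over inputs as in [3].

**Corollary 3.** *For the same channels there is $c>0$ such that, as $s=(1-\alpha)/\alpha\searrow0$,*
$$c\,s\,\frac{\log(1/s)}{\log\log(1/s)}\le C-A_\alpha(\mathcal N)\le(1+o(1))\sqrt{2CVs}.$$

Thus $A_\alpha$ approaches $C$ with infinite slope, unlike the Petz and sandwiched informations.

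We first state the bound on list decoding and translate it into a bound for one segment. We then prove the converses.

*List decoding near capacity*—For small $\epsilon>0$, put
$$\ell=\log\frac{|\mathcal X|}{\epsilon},\qquad\beta=\frac{\log(1/\gamma)}{2\ell},\qquad J=J(\epsilon)=\left\lfloor\frac{\log(1/\epsilon)}{2\log(1/\beta)}\right\rfloor.\tag{5}$$
Then $\beta^J\ge\sqrt\epsilon$ and $J\sim\log(1/\epsilon)/(2\log\log(1/\epsilon))$.

**Theorem 4.** *Let $\mathcal N$ be a pure-state channel with $V>0$. There are $K_0,\epsilon_0>0$ with the following property for $0<\epsilon<\epsilon_0$. Consider codes of lengths $m\to\infty$ with $M\ge e^{m(C-\epsilon)}$ messages. Message $w$ delivers*
$$\varphi_w=\psi_{x(w)}\otimes\mu_w,$$
*where the $\mu_w$ are arbitrary unit vectors in a system $S$ with $\log|S|=o(m)$. Suppose that some decoder has vanishing average error. Suppose also that some measurement outputs a list of at most $e^{\eta m}$ messages, and misses the true one with average probability at most $e^{-\lambda m}$. Then*
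$$\lambda\le K_0\epsilon^2$$
*in each of the following cases:*

*(a) $\eta=J\epsilon$;*

*(b) distinct codewords differ in at least $\theta m$ places, and $\eta=\theta\log(1/\gamma)$.*

On a classical channel with positive dispersion, the exponent with such lists is of order $(\epsilon+\eta)^2$ for small $\epsilon$ and $\eta$ [15]. Theorem 4 says that this gain is absent here, although $\eta/\epsilon\to\infty$. It is proved in Appendices B and C.

*Rényi radius of a measured segment*—For distributions, write $D_\alpha(W\|Q)=\frac1{\alpha-1}\log\sum_yW(y)^\alpha Q(y)^{1-\alpha}$, and let $D$ be the relative entropy. A finite measurement $\Lambda$ on $B^mS$ defines
$$W_{x,\mu}(y)=\operatorname{Tr}\Lambda_y(P_x\otimes\mu).$$
Let $\mathcal I=\mathcal X^m$ in case (a). In case (b), let $\mathcal I$ be any code of distance at least $\theta m$.

**Lemma 5.** *Take $\epsilon,\eta$ as in Theorem 4, and suppose $s:=2K_0\epsilon^2/\eta\le1$. Let $m\to\infty$ with $\log|S|=o(m)$. For all large $m$, every $\Lambda$ admits a distribution $Q^*$ such that*
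$$D_{1/(1+s)}(W_{x,\mu}\|Q^*)\le m(C-\epsilon/2)\tag{6}$$
*for all $x\in\mathcal I$ and all states $\mu$.*

*Proof.* Since $\sum_yW^\alpha Q^{1-\alpha}$ is concave in $W$, it suffices to treat pure $\mu$. Suppose the claim fails along a subsequence. By Lemma 6 in Appendix A, there are codes with $\lceil e^{m(C-\epsilon)}\rceil$ inputs $(x,\mu)$ for which
$$\mathbb E\,G^s\le e^{-s\epsilon m/2}.$$
Here $G$ counts the wrong messages that are at least as likely as the true one.

By Markov's inequality, $\Pr\{G\ge1\}\to0$, so these codes are reliable. The list of the $\lfloor e^{\eta m}\rfloor$ most likely messages fails only if $G\ge\lfloor e^{\eta m}\rfloor$. For large $m$ this has probability at most $e^{-s\eta m}$. Since $s\eta=2K_0\epsilon^2$, this contradicts Theorem 4. ∎

*Proof of the converses in Theorems 1 and 2*—We use a sequential change of measure, as in classical converses with feedback [16, 17].

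For Theorem 1, group the outputs into $k$ segments of length $m=\lceil\sqrt{n(q+1)}\rceil$, padding the last segment. Then $k,m\to\infty$, $q=o(m)$ and $km=n+o(n)$. For Theorem 2, use the given segments. Apply Lemma 5 with $\epsilon=6\Delta$, in case (a) or (b) respectively.

Given the earlier record, the receiver's next operation induces a measurement $\Lambda$ on the segment and the memory. Given also the message, its outcome has a distribution $W=W_{x,\mu}$, where $\mu$ is the conditional memory state. Define
$$Q(y)=\tfrac12Q^*(y)+\tfrac12\operatorname{Tr}\Lambda_y\big(\sigma^{\otimes m}\otimes\mathbb 1_S/|S|\big).$$
This depends on the record but not on the message. By Eqs. (1) and (6) and data processing, for large $m$,
$$D_{1/(1+s)}(W\|Q)\le m(C-2\Delta),\qquad D(W\|Q)\le mC+o(m),\qquad W\le e^{O(m)}Q.\tag{7}$$
These bounds are uniform in the record and the message.

For $0\le t\le s$, let $\widetilde W_t$ be the distribution proportional to $W^{1/(1+t)}Q^{t/(1+t)}$. On the support of $W$,
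$$\log\frac{\widetilde W_t}{W}+t\log\frac{\widetilde W_t}{Q}=tD_{1/(1+t)}(W\|Q).\tag{8}$$
Averaging at $t=s$ gives $D(\widetilde W_s\|Q)\le m(C-2\Delta)$. Choose the least $t$ for which $\widetilde W=\widetilde W_t$ satisfies this inequality. Either $t=0$ or equality holds. Equations (7) and (8), with $D_\alpha\le D$, then give
$$D(\widetilde W\|Q)\le m(C-2\Delta),\qquad D(\widetilde W\|W)\le2s\Delta m+o(m).\tag{9}$$

Both logarithms in Eq. (8) have second moment $O(m^2)$ under $\widetilde W$. Indeed, $\log(\widetilde W/Q)$ is at most $O(m)$, and it is below $-a$ with probability at most $e^{-a}$. Equation (8) controls the other logarithm.

Multiply the conditional distributions $W$, $\widetilde W$ and $Q$ over the segments. This gives distributions $\mathsf P_w$, $\widetilde{\mathsf P}_w$ and $\mathsf Q$ of the whole record. Under $\widetilde{\mathsf P}_w$, the conditionally centered log-likelihood ratios are martingale differences with total variance $O(km^2)=o(n^2)$. By Eq. (9) and Chebyshev's inequality, the records satisfying
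$$\widetilde{\mathsf P}_w\le e^{n(C-3\Delta/2)}\mathsf Q\qquad\text{and}\qquad\widetilde{\mathsf P}_w\le e^{3s\Delta n}\mathsf P_w$$
have $\widetilde{\mathsf P}_w$-probability $1-o(1)$, uniformly in $w$.

There are at least $e^{n(C-\Delta)}$ messages. By the first inequality, the correctly decoded records among these have $\widetilde{\mathsf P}_w$-probability at most $e^{-n\Delta/2}$ on average over $w$. The second inequality now gives
$$P_e\ge(1-o(1))e^{-3s\Delta n}.$$
The exponent $3s\Delta$ equals $36K_0\Delta^2/J(6\Delta)$ in case (a), and $216K_0\Delta^3/(\theta\log(1/\gamma))$ in case (b). ∎

The lower bounds and Corollary 3 are proved in Appendix D.

*Discussion*—For pure-state channels with positive dispersion, the outer level in the construction of Li and Yang cannot be made classical without losing almost all of the exponent near capacity. Adaptivity and sublinear coherent memory do not repair the loss. On a classical channel, Forney's cubic exponent is the price of a particular decoder, and it can be avoided by keeping all soft information. In the setting of Theorem 2, no measurement avoids it.

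Two questions are not settled here. For unrestricted codes, we have not determined the order of $E_{\rm sub}$ between the two sides of Eq. (3), although Theorem 2 suggests that it is cubic. The proof also does not cover mixed outputs, where some noncommutativity assumption would be necessary.

## Appendices

*Appendix A: a classical bound*—For a classical channel $a\mapsto W_a$ with finite output alphabet, let $0<s\le1$ and $\alpha=1/(1+s)$. Put
$$Z_s(p)=\sum_y\Big(\sum_ap_aW_a(y)^\alpha\Big)^{1+s}.$$
The following facts are standard [18]. We include the short argument.

**Lemma 6.** *(i) If $\{W_a\}$ is compact and $\max_aD_\alpha(W_a\|Q)>R$ for every $Q$, then $Z_s(p)\le e^{-sR}$ for some finitely supported $p$.*

*(ii) For $M$ inputs drawn independently from $p$, the number $G$ of wrong messages at least as likely as the true one satisfies $\mathbb E\,G^s\le(M-1)^sZ_s(p)$.*

*Proof.* For (i), apply the minimax theorem to $\sum_yu_yQ(y)^{1-\alpha}$, with $u$ in the convex hull of the vectors $W_a^\alpha$. By Hölder's inequality, the maximum over $Q$ is $(\sum_yu_y^{1+s})^\alpha$.

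For (ii), condition on the true input $a$ and the output $y$. The mean of $G$ is at most $(M-1)\sum_{a'}p_{a'}(W_{a'}(y)/W_a(y))^\alpha$. Apply Jensen's inequality and average. ∎

*Appendix B: two lemmas on random sets of coordinates*—A list may contain many nearby codewords, so its states need not be nearly orthogonal. We restrict the codewords to random sets of coordinates at $J$ different densities, and show that one of these densities works. Revealing random coordinates is a familiar device; see, for example, [19].

Let $T_0=\{1,\dots,m\}$. Obtain $T_{j+1}$ by keeping each element of $T_j$ independently with probability $\beta$. Take $\epsilon$ small enough that $\beta<1$ and $\ell,J\ge1$.

**Lemma 7.** *Let $X\sim\nu$ on $\mathcal X^m$ be independent of these sets. There are sets $\mathcal L_j\subseteq\mathcal X^{T_j}$ for $0\le j<J$, depending on $\nu$ and $T_j$, such that*
$$\sum_{v\in\mathcal L_j}P_v\le e^{5\epsilon m}\mathbb 1\tag{B.1}$$
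*and*
$$\Pr\big\{\nu(X)\ge e^{-2J\epsilon m}\text{ and }X_{T_j}\notin\mathcal L_j\text{ for all }j\big\}\le2Je^{-\epsilon m/\ell}.$$

*Proof.* Let $\nu_T$ be the marginal on $T$, and let $d_T$ be the Hamming distance on $T$. Define
$$\Sigma_T(x)=\sum_{x'}\nu(x')\gamma^{d_T(x,x')},$$
which depends only on $x_T$. Let $\mathcal L_j$ consist of the $v$ with $\nu_{T_j}(v)>0$ and $\Sigma_{T_j}(v)\le e^{5\epsilon m}\nu_{T_j}(v)$. The Gram matrix of these $\psi_v$ has entries of modulus at most $\gamma^{d(v,v')}$. The Schur test with the positive vector $\nu_{T_j}$ proves Eq. (B.1).

Fix $j$, write $T=T_j$ and $T'=T_{j+1}$, and put
$$\Sigma'(x)=\sum_{x'}\nu(x')e^{-\ell d_{T'}(x,x')}.$$
For fixed $x$ and $T$, draw $X'$ with probability proportional to $\nu(x')\gamma^{d_T(x,x')}$. Then $\Sigma'/\Sigma_T=\mathbb E_{X'}\gamma^{-d_T}e^{-\ell d_{T'}}$. Convexity of $a\mapsto a^{-1/\ell}$ gives
$$\mathbb E_{T'}(\Sigma_T/\Sigma')^{1/\ell}\le\mathbb E_{X'}\big[\gamma^{1/\ell}(1+\beta(e-1))\big]^{d_T}\le1,$$
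because $\gamma^{1/\ell}=e^{-2\beta}$. For fixed $T'$ we also have
$$\mathbb E_X\frac{\Sigma'(X)}{\nu_{T'}(X)}\le\sum_{x'}\nu(x')\sum_{v\in\mathcal X^{T'}}e^{-\ell d(v,x'_{T'})}\le(1+|\mathcal X|e^{-\ell})^m\le e^{\epsilon m}.$$
Apply Markov's inequality to both estimates. Outside an event of probability $2Je^{-\epsilon m/\ell}$,
$$\Sigma_{T_j}(X)\le e^{3\epsilon m}\nu_{T_{j+1}}(X)\qquad\text{for all }j<J.$$
The ratios $\nu_{T_{j+1}}(X)/\nu_{T_j}(X)$ have product at most $1/\nu(X)$. If $\nu(X)\ge e^{-2J\epsilon m}$, one of them is at most $e^{2\epsilon m}$. For that $j$ we have $X_{T_j}\in\mathcal L_j$. ∎

The next lemma controls small codeword-dependent rotations once some coordinates are revealed. For a letter $a$, a string $x$ and a set $T$, define
$$U_a(z)=P_a+z(\mathbb 1-P_a),\qquad O_x^T(z)=\bigotimes_{i\in T}P_{x_i}\otimes\bigotimes_{i\notin T}U_{x_i}(z).$$

**Lemma 8.** *Let $x(1),\dots,x(M)\in\mathcal X^m$. Let vectors $\zeta_w\in B^m$ satisfy $\|\zeta_w\|^2\le2$ and $\sum_w|\zeta_w\rangle\langle\zeta_w|\le b\mathbb 1$. Let $T$ contain each coordinate independently with probability $\kappa\in(0,1]$. For real $\omega$, put $\xi_w=O^T_{x(w)}(e^{i\omega})\zeta_w$. Then*
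$$\mathbb E_T\sum_{w,w':\,x(w)_T=x(w')_T}|\langle\xi_w|\xi_{w'}\rangle|^2\le2bM\exp\big(2|\mathcal X|\omega^2m/\kappa\big).$$

*Proof.* Regard an operator $O$ as a vector in Hilbert–Schmidt space, and let $[O]$ be the corresponding unnormalized rank-one positive operator. For $t>0$,
$$[O+O']\le(1+t)[O]+(1+1/t)[O'].\tag{B.2}$$
The $U_a=U_a(e^{i\omega})$ are unitary. The operators $A_{aa'}=U_a^\dagger U_{a'}-\mathbb 1$ have norm $|1-e^{i\omega}|\,\|P_a-P_{a'}\|\le|\omega|$.

Fix $w,w'$, with codewords $x,x'$. Their expected contribution is the quadratic form of $\bigotimes_iq_{x_ix'_i}$ at the vector $|\zeta_w\rangle\langle\zeta_{w'}|$, where
$$q_{aa}=(1-\kappa)[\mathbb 1]+\kappa[P_a],\qquad q_{aa'}=(1-\kappa)[\mathbb 1+A_{aa'}]\quad(a\ne a').$$
Use Eq. (B.2) with $t=\kappa/2$, together with $[\mathbb 1]\le2[P_a]+2[\mathbb 1-P_a]$. For every $a'$, including $a'=a$, we get
$$q_{aa'}\le(1-\kappa)[\mathbb 1]+\kappa[P_a]+\kappa[\mathbb 1-P_a]+\frac2\kappa\sum_{a''}[A_{aa''}].$$
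The right side does not depend on $a'$. Absorbing the coefficients, write it as $\sum_h[L_{a,h}]$. Then
$$\sum_hL_{a,h}L_{a,h}^\dagger\le\big(1+2|\mathcal X|\omega^2/\kappa\big)\mathbb 1.$$

Inequalities between positive operators are preserved by tensor products. With $L_{\mathbf h}=\bigotimes_iL_{x_i,h_i}$, the contributions summed over $w'$ are therefore at most
$$\sum_{\mathbf h}\sum_{w'}|\langle\zeta_w|L_{\mathbf h}|\zeta_{w'}\rangle|^2\le b\sum_{\mathbf h}\|L_{\mathbf h}^\dagger\zeta_w\|^2\le2b\big(1+2|\mathcal X|\omega^2/\kappa\big)^m.$$
Sum over $w$. ∎

*Appendix C: proof of Theorem 4*—Every codeword of a suitable subcode has appreciable weight in a subspace much smaller than the code. We show that a list decoder that is too reliable would make this weight too small. Throughout, $\epsilon$ is small and fixed, and $m$ is large.

*Step 1: a subcode.* By Markov's inequality, at least half of the messages have decoding error $o(1)$ and list error at most $4e^{-\lambda m}$. Among them, keep those whose codewords have the most frequent type $p$. From now on, messages are uniform on this subcode, whose size is $M\ge e^{m(C-\epsilon)-o(m)}$.

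Fano's inequality and the Holevo bound give $H(\sum_xp_xP_x)\ge C-\epsilon-o(1)$. Let $V_x$ be the variance of $-\log\sigma$ in $\psi_x$. By the equality case of Eq. (1), $\sum_xp_xV_x=V$ for optimal distributions. Compactness therefore gives $\sum_xp_xV_x\ge V/2$ for our type, if $\epsilon$ is small.

*Step 2: a small subspace.* Define the spectral projector
$$\Pi=\big\{\sigma^{\otimes m}\ge e^{-m(C-12\epsilon)}\big\}\otimes\mathbb 1_S.$$
There is $K_1$, independent of $\epsilon$, such that
$$\frac{\operatorname{Tr}\Pi}{M}\le e^{-11\epsilon m+o(m)},\qquad\langle\varphi_w|\Pi|\varphi_w\rangle\ge e^{-K_1\epsilon^2m}.\tag{C.1}$$
The first bound follows from $\operatorname{Tr}\sigma^{\otimes m}=1$.

For the second, measure $-\log\sigma$ on each output. The outcomes $Z_i$ are independent and bounded. Their sum has mean at most $mC$ and variance at least $mV/2$. Tilt each distribution by $e^{-uZ_i}$, with $u=48\epsilon/V$. The new mean of the sum is at most $m(C-24\epsilon+O(\epsilon^2))$, and the relative entropy of the tilt is $O(\epsilon^2)m$. Under the tilted law, both the sum and the log-likelihood ratio have variance $O(m)$. Chebyshev's inequality and a change of measure give the claim.

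*Step 3: sorting the outcomes.* Let $\{\Lambda_y\}$ be the list measurement, and let $\nu_y$ be the posterior distribution of the codeword $X$. Draw the sets $T_j$ independently of the message and the outcome $Y$.

In case (a), apply Lemma 7 to each $\nu_y$ to obtain sets $\mathcal L_{y,j}$. A list has at most $e^{J\epsilon m}$ entries. Hence the probability that the message is listed while $\nu_Y(X)<e^{-2J\epsilon m}$ is at most $e^{-J\epsilon m}$.

In case (b), let $\mathcal L_{y,0}$ be the set of listed codewords, and let the other sets be empty. The Gram matrix of $\mathcal L_{y,0}$ has norm at most $1+e^{\eta m}\gamma^{\theta m}=2$, so Eq. (B.1) holds again.

In both cases, let $\Lambda_{w,j}$ be the sum of the $\Lambda_y$ for which $j$ is the first index with $x(w)_{T_j}\in\mathcal L_{y,j}$. Put $\Lambda_{w,*}=\mathbb 1-\sum_j\Lambda_{w,j}$. With $\mathbb E$ denoting the average over $w$ and the random sets,
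$$p_*:=\mathbb E\langle\varphi_w|\Lambda_{w,*}|\varphi_w\rangle\le4e^{-\lambda m}+e^{-J\epsilon m}+2Je^{-\epsilon m/\ell}.\tag{C.2}$$

*Step 4: interpolation.* We now use the reliable decoder $\{F_w\}$. The construction is a complex-time relative of the semigroup method of Liu, van Handel and Verdú [20]. Define
$$\zeta_w=\frac{(\mathbb 1\otimes\langle\mu_w|)F_w\varphi_w}{\langle\varphi_w|F_w|\varphi_w\rangle}\in B^m.$$
Then $\langle\psi_{x(w)}|\zeta_w\rangle=1$. The denominator is at least $1/2$, so the Cauchy–Schwarz inequality gives $|\zeta_w\rangle\langle\zeta_w|\le2\langle\mu_w|F_w|\mu_w\rangle$. Consequently
$$\|\zeta_w\|^2\le2,\qquad\sum_w|\zeta_w\rangle\langle\zeta_w|\le2\sum_w\operatorname{Tr}_SF_w\le2|S|\,\mathbb 1.$$

For a fixed $j$, put
$$\chi_w(z)=O^{T_j}_{x(w)}(z)\zeta_w\otimes\mu_w,\qquad f_j(z)=\mathbb E\langle\varphi_w|\Lambda_{w,j}\Pi|\chi_w(z)\rangle.$$
The function $f_j$ is a polynomial, with $|f_j|\le\sqrt2$ on the unit circle. Moreover $\chi_w(0)=\varphi_w$. Inserting $\mathbb 1=\sum_j\Lambda_{w,j}+\Lambda_{w,*}$ in Eq. (C.1) gives
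$$e^{-K_1\epsilon^2m}\le\sum_{j<J}|f_j(0)|+\sqrt{p_*}.\tag{C.3}$$

*Step 5: $f_j$ is small on an arc.* Let $z=e^{i\omega}$ with $|\omega|\le\omega_0:=\epsilon^{3/4}/(2\sqrt{|\mathcal X|})$. For $v\in\mathcal X^{T_j}$, define
$$\Omega_v=\sum_{w:\,x(w)_{T_j}=v}|\chi_w\rangle\langle\chi_w|.$$
This operator is supported in the range of $P_v\otimes\mathbb 1$. The density of $T_j$ is $\beta^j\ge\sqrt\epsilon$, and $|\langle\mu_w|\mu_{w'}\rangle|\le1$. Lemma 8 therefore gives
$$\mathbb E\sum_v\operatorname{Tr}\Omega_v^2\le4|S|Me^{\epsilon m/2}\le Me^{\epsilon m}.$$

Let $\chi'_w=\{\Omega_v\le e^{3\epsilon m}\}\chi_w$, where $v=x(w)_{T_j}$. Then
$$\mathbb E\|\chi_w-\chi'_w\|^2\le e^{-2\epsilon m},\qquad\sum_{w:\,x(w)_{T_j}=v}|\chi'_w\rangle\langle\chi'_w|\le e^{3\epsilon m}P_v\otimes\mathbb 1.$$
Using Eqs. (B.1) and (C.1), for every choice of the random sets we obtain
$$\begin{aligned}\frac1M\sum_w\langle\chi'_w|\Pi\Lambda_{w,j}\Pi|\chi'_w\rangle&\le\frac{e^{3\epsilon m}}M\sum_y\operatorname{Tr}\Big[\Pi\Lambda_y\Pi\sum_{v\in\mathcal L_{y,j}}P_v\otimes\mathbb 1\Big]\\&\le e^{8\epsilon m}\,\frac{\operatorname{Tr}\Pi}M\le e^{-2\epsilon m}.\end{aligned}$$
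Apply the Cauchy–Schwarz inequality separately to $\chi'_w$ and $\chi_w-\chi'_w$. It follows that $|f_j(z)|\le2e^{-\epsilon m}$ on the arc.

*Step 6: conclusion.* We pass from the arc to the origin, as in the work of Borwein and Erdélyi [21]. Since $\log|f_j|$ is subharmonic,
$$|f_j(0)|\le2e^{-\epsilon\omega_0m/\pi}.$$
Each of $\epsilon\omega_0$, $J\epsilon$ and $\epsilon/\ell$, divided by $\epsilon^2$, tends to infinity as $\epsilon\to0$. So there is $\epsilon_0$, depending only on the channel, below which all terms on the right of Eq. (C.3) are negligible except the one involving $\lambda$. Letting $m\to\infty$ gives $\lambda\le2K_1\epsilon^2$. ∎

*Appendix D: achievability and Corollary 3*—Fix $0<R<C$ and an optimal distribution $p$. Burnashev and Holevo [2] showed that $M$ independent codewords drawn from $p^m$ have expected error at most $2M^t(\operatorname{Tr}\sigma^{1+t})^m$ for $0\le t\le1$. The resulting exponent is
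$$E_*(R)=\max_{0\le t\le1}\big[-\log\operatorname{Tr}\sigma^{1+t}-tR\big].$$
Taylor expansion gives $E_*(R)=(1+o(1))(C-R)^2/(2V)$ as $R\nearrow C$.

These codes can be given linear distance. First, $H(p)>C$. Otherwise the states in use would be orthogonal, and the equality case of Eq. (1) would make $\sigma$ maximally mixed. Next, the ball of radius $\theta m$ about a typical word has $p^m$-probability at most $e^{-m(H(p)-\delta(\theta))}$, where $\delta(\theta)\to0$ as $\theta\to0$. Choose $\theta_0$ with $\delta(\theta_0)<H(p)-C$. In a random code of size $4\lceil e^{mR}\rceil$, a vanishing expected fraction of the words has another codeword within distance $\theta_0m$. Expurgation leaves $M=\lceil e^{mR}\rceil$ words with that distance and with average error $\varepsilon_m\le e^{-m(E_*(R)-o(1))}$.

Decoding this inner code defines a classical channel $W(y|w)$ on $M$ symbols. Put $e_y=\sum_{w\ne y}W(y|w)$. For $\alpha=1/(1+s)$, Hölder's inequality gives $\sum_wW(y|w)^\alpha\le1+M^{1-\alpha}e_y^\alpha$. With uniform inputs, therefore,
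$$Z_s\le2^s\big(M^{-s}+\varepsilon_m\big).\tag{D.1}$$

Take $s=E_*(R)/R$, which is at most one when $R$ is near $C$. Apply Lemma 6(ii) to $k$ uses of this classical channel. At overall rate $r<R$, we obtain Forney's exponent $(1-r/R)E_*(R)$ [8]. Choosing $r=C-\Delta$ and $R=C-2\Delta/3$ proves the lower bounds in Eqs. (3) and (4). ∎

*Proof of Corollary 3.* For a classical channel, $sI_\alpha=-\min_p\log Z_s(p)$. Equation (D.1) thus gives $A_\alpha\ge\min\{R,E_*(R)/s\}$. Optimizing $R$ proves the upper bound on $C-A_\alpha$.

For the other bound, product measurements show that the supremum over $m$ in $A_\alpha$ is a limit. The Rényi information of a classical channel is at most $\max_aD_\alpha(W_a\|Q)$ for any $Q$. Lemma 5 and monotonicity in $\alpha$ therefore give $A_{1/(1+s)}\le C-\epsilon/2$ whenever $s\ge2K_0\epsilon/J(\epsilon)$. For small $s$, this condition holds when $\epsilon$ is a sufficiently small constant times $s\log(1/s)/\log\log(1/s)$. ∎

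## References

[1] M. Dalai, Lower bounds on the probability of error for classical and classical-quantum channels, IEEE Trans. Inf. Theory **59**, 8027 (2013).

[2] M. V. Burnashev and A. S. Holevo, On reliability function of quantum communication channel, Probl. Inf. Transm. **34** (1998).

[3] K. Li and D. Yang, Reliability function of classical-quantum channels, Phys. Rev. Lett. **134**, 010802 (2025).

[4] J. M. Renes, Tight lower bound on the error exponent of classical-quantum channels, arXiv:2407.11118 (2024).

[5] H.-C. Cheng and P.-C. Liu, Error exponents for quantum packing problems via an operator layer cake theorem, arXiv:2507.06232 (2025).

[6] J. M. Renes, Achievable error exponents of data compression with quantum side information and communication over symmetric classical-quantum channels, arXiv:2207.08899 (2022).

[7] H. W. Chung, S. Guha, and L. Zheng, Superadditivity of quantum channel coding rate with finite blocklength joint measurements, IEEE Trans. Inf. Theory **62**, 5938 (2016).

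[8] G. D. Forney, Jr., *Concatenated Codes* (MIT Press, 1966).

[9] R. L. Frank and E. H. Lieb, Monotonicity of a relative Rényi entropy, J. Math. Phys. **54**, 122201 (2013).

[10] S. Beigi and M. Tomamichel, Lower bounds on error exponents via a new quantum decoder, IEEE Trans. Inf. Theory **70**, 7882 (2024).

[11] K. Watanabe, M. Hayashi, T. Matsuura, and H.-C. Cheng, Universality sacrifices reliability in classical-quantum channel coding, arXiv:2610.01941 (2026).

[12] M. Hayashi and M. Tomamichel, Correlation detection and an operational interpretation of the Rényi mutual information, J. Math. Phys. **57**, 102201 (2016).

[13] M. Dalai, F. Girardi, and L. Lami, Zero-error list decoding for classical-quantum channels, arXiv:2601.09786 (2026).

[14] H.-C. Cheng and M.-H. Hsieh, Moderate deviation analysis for classical-quantum channels and quantum hypothesis testing, IEEE Trans. Inf. Theory **64**, 1385 (2018).

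[15] N. Merhav, List decoding—random coding exponents and expurgated exponents, IEEE Trans. Inf. Theory **60**, 6749 (2014).

[16] E. A. Haroutunian, Lower bound for error probability in channels with feedback, Probl. Peredachi Inf. **13**, 36 (1977).

[17] B. Nakiboğlu, The sphere packing bound for DSPCs with feedback à la Augustin, IEEE Trans. Commun. **67**, 7456 (2019).

[18] R. G. Gallager, *Information Theory and Reliable Communication* (Wiley, 1968).

[19] A. Montanari, Estimating random variables from random sparse observations, Eur. Trans. Telecommun. **19**, 385 (2008).

[20] J. Liu, R. van Handel, and S. Verdú, Second-order converses via reverse hypercontractivity, Math. Stat. Learn. **2**, 103 (2019).

[21] P. Borwein and T. Erdélyi, Littlewood-type problems on subarcs of the unit circle, Indiana Univ. Math. J. **46**, 1323 (1997).
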